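\documentclass[a4paper,journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\bu}{\mathbf{u}}

\begin{document}

\title{The Sharp Dimension-Free Growth Threshold of an Adaptive Distributed Time-Varying Optimizer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note determines how fast nonconvex local costs may grow before the adaptive optimizer of Jiang, Wu and Wang loses global convergence. Consider $N$ agents on a connected undirected graph, with gradient gain $k$ and a $\mu$-strongly convex average cost. Let the root-mean-square deviation of the local Hessians from their average be asymptotically at most $\delta|x|^{1/2}$. Assuming regular Hessians, sublinear growth of the time derivatives of the gradients, and a convergent Hessian estimator, we prove global asymptotic tracking whenever $k\delta^2<\frac94\sqrt{2N}\,\lambda_*\mu$. Here $\lambda_*$ is the largest algebraic connectivity attainable with edge weights of unit Euclidean norm. Smooth time-invariant counterexamples show that this constant is exact on every graph when the dimension $m$ is at least $N-1$, and within a factor $\sqrt{1+2/m}$ in every dimension. With any Hessian growth exponent above $1/2$, the states can escape in finite time from an open set of initial states.
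\end{abstract}

\section{Introduction}
In distributed time-varying optimization, a network of agents tracks the minimizer of a sum of changing local costs \cite{Ren17,Sun23,Jiang23}. Most designs ask every local cost to be strongly convex. Jiang, Wu and Wang \cite{JWW} ask this only of the sum. Their design combines a Hessian estimator, a Dead Zone Algorithm (DZA), and an optimizer whose edge gains grow with the disagreement between neighbors. Their analysis first excludes finite escape and then applies a composite Lyapunov function. Both steps use globally Lipschitz gradients.

Since the gains adapt to an unknown Lipschitz constant, one may hope that this hypothesis is only a convenience. There is an obstacle, however. Agents that disagree evaluate their gradients at different points, so the nonconvex parts of their costs do not cancel, and the network can drift outward. The gains rise in response, but the drift carries the agents to a region where still larger gains are needed. We ask when the gains catch up.

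Edge gains driven by disagreement come from adaptive synchronization \cite{DeLellis09} and were used for optimization in \cite{Zhao17}. Boundedness is a recognized difficulty for such laws: in \cite{Shafi13} it is either assumed or deduced from a bounded-input bounded-state hypothesis on the average dynamics. Other adaptive algorithms treat time-invariant nonconvex local costs \cite{Li18,Yue22,Zhang22}. In particular, \cite{Li18} states convergence under locally Lipschitz gradients for a node-based design, which is not studied here. For convex local costs, discrete-time methods that need only local smoothness are available \cite{Chen26}. On the negative side, \cite{Bianchin24} identifies what a smooth algorithm must know about the time variation, and diffusion is known to be able to cause blow-up in reaction-diffusion systems \cite{MNY98}. To our knowledge, this literature gives neither the critical growth exponent nor the critical constant of the edge law in \cite{JWW}.

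This note gives both. Its contributions are the following. (i) For the time-varying costs of Section \ref{sec.problem}, we exclude finite escape when the local Hessians deviate from their average by $O(|x|^{1/2})$, which allows nonconvex terms of order $|x|^{5/2}$. Below an explicit graph-dependent constant, and with a convergent estimator, we prove global tracking. The square-integrability condition that \cite{JWW} places on the non-quadratic time variation is not needed. (ii) When the time derivatives of the gradients grow sublinearly, this constant is the best dimension-free constant on every connected graph. It is exact in every dimension on paths, and from dimension two on rings. (iii) On every connected graph, arbitrarily small nonconvex terms of order $|x|^{p}$, $5/2<p<3$, cause finite escape for every choice of the design parameters.

{\bf Notations.} The symbol $|\cdot|$ denotes the Euclidean norm or the induced matrix norm, and $|\cdot|_1$ is the sum of the absolute values of the entries. Vectors indexed by agents are stacked, so $|e|^2=\sum_i|e_i|^2$. The coordinates of $x\in\R^m$ are $x_{(1)},\dots,x_{(m)}$. We write $\bu=(1,0,\dots,0)^\top$ and $x^\perp=x-x_{(1)}\bu$. For a cost $f(x,t)$, $\nabla f$ is its gradient in $x$, and $\nabla_tf=\partial\nabla f/\partial t$. The letter $C$ denotes a positive constant that may change between occurrences.

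\section{Preliminaries and Problem Statement}\label{sec.problem}
\subsection{Preliminaries}
\begin{assumption}\label{a.graph}
(Graph) The network $\mathcal G=(\mathcal N,\E)$ has $N\ge2$ nodes and is connected and undirected.
\end{assumption}
The neighbors of $i$ form the set $\mathcal N_i$. Sums over $\E$ count each edge once. For nonnegative edge weights $a\in\R^{\E}$, let $L_a$ be the weighted Laplacian and $\lambda_2(L_a)$ its second smallest eigenvalue. For unit weights we write $\lambda_2$. Recall that
\begin{equation}\label{eq.poincare}
\sum_{\E}a_{ij}|e_i-e_j|^2\ge\lambda_2(L_a)|e|^2\qquad\text{whenever }\sum_ie_i=0 .
\end{equation}
The graph enters our results through
\begin{equation}\label{eq.chi}
\lambda_*=\max_{a\ge0,\ |a|\le1}\lambda_2(L_a)>0,\qquad \chi=\frac94\sqrt{2N}\,\lambda_* .
\end{equation}
This convex program is the Euclidean analogue of Fiedler's absolute algebraic connectivity \cite{Fiedler90}, which fixes the sum of the weights. Choose a maximizer $a^*$, and let $d\le N-1$ be the multiplicity of $\lambda_*$ as an eigenvalue of $L_{a^*}$.

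For $v_1,\dots,v_N\in\R^m$ with $\sum_iv_i=0$ and $v\ne0$, define
\[
\|v\|_\E=\Big(\sum_\E|v_i-v_j|^4\Big)^{1/4},\qquad \Lambda(v)=\frac{\|v\|_\E^2}{|v|^2}.
\]
Let $\lambda^{(m)}$ be the minimum of $\Lambda$ over such $v$. Lemma \ref{l.dual} in Appendix \ref{app.lemmas} shows that
\begin{equation}\label{eq.dual}
\lambda_*\le\lambda^{(m)}\le\sqrt{1+2/m}\;\lambda_*,\qquad \lambda^{(m)}=\lambda_*\ \text{ if } m\ge d.
\end{equation}

\subsection{Problem Definition}
Agent $i$ has a state $x_i\in\R^m$ and a cost $f_i(x,t)$ with Hessian $\rho_i(x,t)$. Put $\bar f=\frac1N\sum_if_i$ and $\bar\rho=\frac1N\sum_i\rho_i$, with all terms evaluated at the same point. The goal is
\begin{equation}\label{eq.goal}
\lim_{t\to\infty}\big(x_i(t)-r^*(t)\big)=0,\quad i\in\mathcal N,\qquad r^*(t)=\arg\min_r\bar f(r,t).
\end{equation}

\begin{assumption}\label{a.convex}
(Strong convexity of the average) There is $\mu>0$ such that $\bar\rho(x,t)\succeq\mu I$ for all $x$ and $t\ge0$.
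\end{assumption}

\begin{assumption}\label{a.regular}
(Regularity)
\begin{enumerate}[(1)]
\item Each $\nabla f_i$ is continuously differentiable in $(x,t)$. For every ball $\mathcal B$, the functions $\nabla f_i$, $\nabla_tf_i$ and $\rho_i$ are bounded on $\mathcal B\times[0,\infty)$, and $\rho_i$ is Lipschitz there.
\item The number $h=\max_i\limsup_{|x|\to\infty}\sup_t|\nabla_tf_i(x,t)|/|x|$ is finite.
\item For every $\epsilon>0$ there is $C_\epsilon$ such that, for all $i,x,y,t$,
\[
|\rho_i(x,t)-\rho_i(y,t)|\le C_\epsilon+\epsilon\big(|x|^{1/2}+|x-y|\big).
\]
\end{enumerate}
\end{assumption}

We measure the heterogeneity of the costs by
\begin{equation}\label{eq.delta}
\Delta(x,t)=\Big|\frac1N\sum_i\big(\rho_i(x,t)-\bar\rho(x,t)\big)^2\Big|^{1/2},\qquad
\delta=\limsup_{|x|\to\infty}\ \sup_{t\ge0}\frac{\Delta(x,t)}{|x|^{1/2}} .
\end{equation}
The quantity $\Delta$ is a pointwise form of the second-order similarity constant of federated optimization \cite{Khaled23}.

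\begin{remark}
Assumption \ref{a.regular}(3) holds if, uniformly in $t$, the Hessians are $o(|x|^{1/2})$ or are H\"older continuous with an exponent below one. Globally Lipschitz gradients, as in \cite{JWW}, therefore satisfy it, and they give $\delta=0$. Bounded $\nabla_tf_i$, as in \cite{Ren17}, gives $h=0$. In \cite{JWW}, $\nabla_tf_i$ must be affine in $x$ up to a remainder dominated by a square-integrable function of time. We impose no such structure. We do assume the local Lipschitz property of $\rho_i$, which is not listed in \cite{JWW}, so that the estimator has inputs with bounded derivatives.
\end{remark}

\section{The Estimator and the Optimizer}
\subsection{Average Estimator and Dead Zone}
In \cite{JWW}, agent $i$ maintains a symmetric estimate $z_i$ of the average Hessian. The DZA, with a level $h_0\in(0,\mu)$, turns $z_i$ into a nonsingular matrix. We denote the inverse of that matrix by $W_i(t)$. All we use is that $W_i$ is measurable and
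\begin{equation}\label{eq.dza}
|W_i|\le1/h_0,\qquad W_i=z_i^{-1}\ \text{ whenever } z_i\succ h_0I .
\end{equation}
The estimator itself matters only in the last step of the tracking proof.

\begin{assumption}\label{a.est}
(Estimator) If the signals $\rho_j(x_j(t),t)$ are bounded and Lipschitz on $[0,\infty)$, then $z_i-\frac1N\sum_j\rho_j(x_j,t)\to0$ for every $i$.
\end{assumption}

\begin{remark}
The estimator in \cite{JWW} is $\dot\xi_i=-\sum_{j\in\mathcal N_i}\omega_{ij}\sgn(z_i-z_j)$, $z_i=\xi_i+\rho_i$, with $\sum_i\xi_i(0)=0$. The rule $\omega_{ij}>\frac{N-1}2(|\dot\rho_i|_\infty+|\dot\rho_j|_\infty)$ given there does not ensure Assumption \ref{a.est} on every graph. On the path $1$--$2$--$3$ with $\rho_1=\sin t$ and constant $\rho_2,\rho_3$, it permits a constant $\omega_{23}<1/3$, and then $z_3$ cannot follow the average.

The usual adaptive choice $\dot\omega_{ij}=|z_i-z_j|_1$, $\omega_{ij}(0)=\omega_{ji}(0)\ge0$, does ensure it. Let $\zeta$ be the vector of all entries of the estimation errors. Along Filippov solutions,
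\[
\frac12\frac{d}{dt}\Big(|\zeta|^2+\sum_\E(\omega_{ij}-\bar\omega)^2\Big)\le\big(C-\bar\omega\sqrt{\lambda_2}\big)|\zeta|\le-|\zeta|
\]
for a large constant $\bar\omega$. Thus the gains are bounded, and $\zeta$ is Lipschitz and integrable, so $\zeta\to0$.
\end{remark}

\subsection{Adaptive Optimizer}
Write $x_{ij}=x_i-x_j$. The optimizer of \cite{JWW} is
\begin{align}
\dot x_i&=-\sum_{j\in\mathcal N_i}\big(\alpha_{ij}x_{ij}+\beta_{ij}S(x_{ij})\big)+\phi_i,&
\phi_i&=-k\nabla f_i(x_i,t)-W_i\nabla_tf_i(x_i,t),\label{eq.x}\\
\dot\alpha_{ij}&=|x_{ij}|^2,&\dot\beta_{ij}&=|x_{ij}|_1-m\epsilon_1\eta_t .\label{eq.gains}
\end{align}
Here $k,\epsilon_1,\epsilon_2>0$, $\eta_t=\exp(-\epsilon_2t)$, and $S$ applies $y\mapsto y/(|y|+\epsilon_1\eta_t)$ to each coordinate. The initial gains are symmetric, with $\alpha_{ij}(0)\ge0$ and $\beta_{ij}(0)\ge m\epsilon_1/\epsilon_2$. Hence $\alpha,\beta\in\R^\E$ remain nonnegative.

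A solution is a locally absolutely continuous function that satisfies \eqref{eq.x}--\eqref{eq.gains} almost everywhere. Our estimates hold for every solution. For time-invariant costs the term containing $W_i$ vanishes, and the system is a locally Lipschitz differential equation that does not involve the estimator.

\section{Convergence Analysis}
Define $\bar x=\frac1N\sum_ix_i$, $e_i=x_i-\bar x$ and $D=\sum_\E\alpha_{ij}|x_{ij}|^2$. Symmetry of the gains gives
\begin{equation}\label{eq.basic}
N\dot{\bar x}=\sum_i\phi_i,\qquad
\frac12\frac d{dt}|\alpha|^2=D,\qquad
\frac12\frac d{dt}|e|^2=e^\top\phi-D-\sum_\E\beta_{ij}x_{ij}^\top S(x_{ij}).
\end{equation}

\begin{theorem}\label{t.conv}
Suppose Assumptions \ref{a.graph}--\ref{a.regular} hold and $\delta<\infty$. Consider any solution of \eqref{eq.dza}--\eqref{eq.gains} on an interval $[0,t_{\max})$.
\begin{enumerate}[(i)]
\item For every $k>0$, the variables $x,\alpha,\beta$ grow at most exponentially. In particular, they have no finite escape time.
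\item If
\begin{equation}\label{eq.cond}
k^2\delta^2<\chi\,\big(k\mu-h/h_0\big),
\end{equation}
then $x,\alpha,\beta$ are bounded. If also $t_{\max}=\infty$ and Assumption \ref{a.est} holds, then \eqref{eq.goal} holds.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app.conv}.
\end{proof}

For $h=0$, condition \eqref{eq.cond} reads $k\delta^2<\chi\mu$. For $\delta=0$ it reads $k>h/(\mu h_0)$. The latter differs from the lower bound on $k$ in \cite{JWW}, which we do not claim to improve.

The usual Lyapunov argument compares $\alpha$ with a fixed stabilizing gain, which need not exist when $\delta>0$. We use instead a function $V$ with leading part $2N|\bar x|^2+|e|^2+|\alpha|^2$, and measure its growth against the nondecreasing scalar $b=\sum_\E a^*_{ij}\alpha_{ij}$. Condition \eqref{eq.cond} gives $V\le C\max\{1,b\}^{2\vartheta}$ with $\vartheta<1$. Since $b^2\le V$, both are bounded.

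\section{Sharpness of the Constant and the Exponent}
The next theorem shows that the constant $\chi$ cannot be increased.

\begin{theorem}\label{t.div}
Suppose Assumption \ref{a.graph} holds. Let $m\ge1$ and $k,\mu,\delta_0>0$ satisfy
\[
k\delta_0^2>\frac94\sqrt{2N}\,\lambda^{(m)}\mu .
\]
Then there are smooth time-invariant costs, satisfying Assumptions \ref{a.convex} and \ref{a.regular} with $h=0$ and $\delta\le\delta_0$, with the following property. For all $\epsilon_1,\epsilon_2$ and all initial gains, there is a nonempty open set of initial states from which the state $x$ of \eqref{eq.x}--\eqref{eq.gains} is unbounded.
\end{theorem}
\begin{proof}
See Appendix \ref{app.div}.
\end{proof}

\begin{corollary}\label{c.exact}
Fix $\mathcal G$, $m$, $\mu$, the design parameters and an estimator, subject to Assumptions \ref{a.graph} and \ref{a.est}. Let $\delta_c$ be the supremum of the $\delta_0$ for which the conclusions of Theorem \ref{t.conv}(ii) hold for all initial states and all costs that satisfy Assumptions \ref{a.convex} and \ref{a.regular} with $h=0$ and $\delta\le\delta_0$. Then
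\[
\chi\le k\delta_c^2/\mu\le\sqrt{1+2/m}\;\chi .
\]
If $m\ge d$, and in particular if $m\ge N-1$, then $k\delta_c^2=\frac94\sqrt{2N}\,\lambda_*\mu$.
\end{corollary}
\begin{proof}
Combine Theorems \ref{t.conv} and \ref{t.div} with \eqref{eq.dual}.
\end{proof}

Above the exponent $1/2$, no smallness condition helps. For $1/2\le\gamma<1$, fix a smooth function $p_\gamma:\R\to\R$ with
\[
p_\gamma(s)=\frac{|s|^{2+\gamma}}{(1+\gamma)(2+\gamma)}\qquad\text{for }|s|\ge1 .
\]

\begin{theorem}\label{t.escape}
Suppose Assumption \ref{a.graph} holds. Let $m\ge1$, $\mu>0$ and $1/2<\gamma<1$, and let $c_1,\dots,c_N\in\R$ sum to zero and not all vanish. The costs
\[
f_i(x)=\frac\mu2|x|^2-c_i\,p_\gamma(x_{(1)})
\]
satisfy Assumptions \ref{a.convex} and \ref{a.regular}, and their Hessians are $O(|x|^\gamma)$. For all $k,\epsilon_1,\epsilon_2$ and all initial gains, there is a nonempty open set of initial states from which the state $x$ of \eqref{eq.x}--\eqref{eq.gains} escapes in finite time.
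\end{theorem}
\begin{proof}
See Appendix \ref{app.div}.
\end{proof}

\begin{remark}
Both families of counterexamples are time-invariant, so neither a better estimator nor a waiting time removes them. At the critical exponent, global convergence also imposes an {\em upper} bound on $k$, whereas \cite{JWW} needs only a lower bound.
\end{remark}

\section{Examples}
{\bf Example 1.} Take two agents, $m=1$, and $f_{1,2}=\frac\mu2x^2\pm c\,p_{1/2}(x)+R_{1,2}(t)x$, where $c>0$ and the $R_i$ are bounded with bounded continuous derivatives. Then $h=0$, $\delta=c$, $\lambda_*=2$ and $\chi=9$. By Theorem \ref{t.conv}, tracking is global if $kc^2<9\mu$. If $kc^2>9\mu$ and $R_i=0$, Lemma \ref{l.escape} gives divergence from an open set.

An informal calculation, which the proofs do not use, explains the number $9$. For large $\bar x>0$, the coupling force balances the opposing gradients, so $\alpha_{12}x_{21}\approx\frac23kc\,\bar x^{3/2}$. The average obeys $\dot{\bar x}\approx-k\mu\bar x+\frac12kc\,\bar x^{1/2}x_{21}$. The ratio $y=\bar x/\alpha_{12}$ therefore satisfies
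\[
\dot y/y\approx-k\mu+k^2c^2\big(\tfrac13y-\tfrac49y^3\big).
\]
The bracket has maximum $1/9$ for $y>0$. So the position can keep pace with the gain once $kc^2$ exceeds $9\mu$.

{\bf Example 2.} The map $a\mapsto\lambda_2(L_a)$ is concave. On an edge-transitive graph, averaging over automorphisms thus shows that uniform weights are optimal, and $\lambda_*=\lambda_2/\sqrt{|\E|}$. For $N\ge3$ this gives the following values.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\hline
Graph&$\chi$&Exact for\\\hline
Ring&$9\sqrt2\,\sin^2(\pi/N)$&$m\ge2$\\
Star&$\frac94\sqrt{2N/(N-1)}$&$m\ge N-2$\\
Complete&$9N/(2\sqrt{N-1})$&$m\ge N-1$\\\hline
\end{tabular}
\end{center}
For the ring of $20$ agents with $m=3$ used in \cite[Example 1]{JWW}, the critical value is $k\delta_c^2/\mu\approx0.311$. On a path, $L_{a^*}$ is an irreducible symmetric tridiagonal matrix, so its eigenvalues are simple. Then $d=1$, and the threshold is exact in every dimension.

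\section{Conclusion}
Under the stated regularity conditions, the optimizer of \cite{JWW} tolerates nonconvex local terms up to order $|x|^{5/2}$, and it can escape in finite time beyond that order. At the critical order, when $\nabla_tf_i$ grows sublinearly, the dimension-free threshold for global convergence is $k\delta^2=\frac94\sqrt{2N}\lambda_*\mu$. Three cases remain open: equality in the threshold, the exact constant for $m<d$, and the exact constant for $h>0$. The counterexamples concern the law \eqref{eq.x}--\eqref{eq.gains} and do not rule out other algorithms.

\appendix

\subsection{Two Auxiliary Lemmas}\label{app.lemmas}
The first lemma adapts the duality between algebraic connectivity and graph embeddings \cite{GHW08}.

\begin{lemma}\label{l.dual}
Under Assumption \ref{a.graph}, the relations \eqref{eq.dual} hold.
\end{lemma}
\begin{proof}
Let $\mathcal Y=\{Y\succeq0:Y1_N=0,\ \tr Y=1\}$, so that $\lambda_2(L_a)=\min_{Y\in\mathcal Y}\tr(L_aY)$. The elements of $\mathcal Y$ are the Gram matrices of families $v$ with $\sum_iv_i=0$ and $|v|=1$. For such a family, $\tr(L_aY)=\sum_\E a_{ij}|v_i-v_j|^2$, and the maximum of this over $a\ge0$, $|a|\le1$ is $\Lambda(v)$. By the minimax theorem, $\lambda_*$ is the minimum of $\Lambda$ over all dimensions.

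Let $v$ attain this minimum, with Gram matrix $Y^*\in\mathcal Y$. Then $(a^*,Y^*)$ is a saddle point, so $\tr(L_{a^*}Y^*)=\lambda_*$. Hence the range of $Y^*$ lies in the $\lambda_*$-eigenspace of $L_{a^*}$, and $v$ can be realized in $\R^d$.

Finally, let $P$ be an $m\times d$ matrix with independent centered Gaussian entries of variance $1/m$. Then $\mathbb E|Pw|^2=|w|^2$ and $\mathbb E|Pw|^4=(1+2/m)|w|^4$. Jensen's inequality gives $\mathbb E\|Pv\|_\E^2\le\sqrt{1+2/m}\,\lambda_*\,\mathbb E|Pv|^2$, where $P$ acts on each $v_i$. Since $Pv\ne0$ almost surely, some realization has $\Lambda(Pv)\le\sqrt{1+2/m}\,\lambda_*$.
\end{proof}

The second lemma underlies both counterexamples.

\begin{lemma}\label{l.escape}
Suppose Assumption \ref{a.graph} holds, and let $k,\mu>0$ and $1/2\le\gamma<1$. Let $G_1,\dots,G_N$ be smooth functions on $\R^m$ such that $\sum_iG_i=0$ and $G_i(sx)=s^{2+\gamma}G_i(x)$ for $s\ge1$, $x_{(1)}\ge1$. Put $v_i=(1+\gamma)\nabla G_i(\bu)$. Assume that $v\neq0$ and that either
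\begin{enumerate}[(a)]
\item $\gamma=1/2$ and $k|v|^2/N>\frac94\sqrt{2N}\,\Lambda(v)\mu$, or
\item $\gamma>1/2$ and the $G_i$ depend only on $x_{(1)}$.
\end{enumerate}
Then there is $M\ge\mu$, with $M=\mu$ in case (b), such that the costs
\begin{equation}\label{eq.costs}
f_i(x)=\frac\mu2x_{(1)}^2+\frac M2|x^\perp|^2-G_i(x)
\end{equation}
have the following property. For all $\epsilon_1,\epsilon_2$ and all initial gains, there is $R_*$ such that $x(t)$ is unbounded whenever $\bar x_{(1)}(0)>R_*$, $|\bar x^\perp(0)|<1$ and $|e(0)|<1$. In case (b) it escapes in finite time.
\end{lemma}

\begin{proof}
In this proof, $X=\bar x_{(1)}$ and $\psi=v^\top e$. Note that $\sum_iv_i=0$.

{\em (1) Parameters.} Choose $\sigma\in(0,1/10]$ and $T>0$ such that
\begin{equation}\label{eq.choice}
\frac{k(1-3\sigma)|v|^2}{1+\gamma}\,T>(1+\sigma)\|v\|_\E\big(N\sqrt{2N}\,\sigma T\big)^{1/2},
\qquad k\mu TR^{1-2\gamma}\le\sigma\ \text{ for all large }R .
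\end{equation}
In case (a), take $T=\sigma/(k\mu)$. After squaring, the first inequality becomes
\[
(1-3\sigma)^2\,k|v|^2/N>(1+\sigma)^2\,\tfrac94\sqrt{2N}\,\Lambda(v)\mu,
\]
which holds for small $\sigma$. In case (b), take $\sigma=1/10$ and $T$ large. Put $B=\sqrt{2N(1+\sigma)}$.

We will choose a small $\theta\in(0,1/2]$, then a large $M$ in case (a), and finally a large $R_*$. The constants $C$, and those implicit in $O(\cdot)$, depend only on $\mathcal G,m,k,\mu,\gamma,\sigma,T$ and the $G_i$.

{\em (2) Estimates near the axis.} Suppose that $X\ge2$ and $|x_i-X\bu|\le\theta X$ for all $i$. Euler's identity gives $\nabla^2G_i(\bu)\bu=v_i$. By homogeneity, on the ball $|y-X\bu|\le\theta X$ we have
\[
\nabla G_i(y)=\frac{X^{1+\gamma}}{1+\gamma}\big(v_i+O(\theta)\big),\qquad
\nabla^2G_i(y)\bu=X^\gamma\big(v_i+O(\theta)\big),\qquad|\nabla^2G_i(y)|\le CX^\gamma .
\]
Since $\sum_i\nabla G_i(\bar x)=0$, we also have $\sum_i\nabla G_i(x_i)=\sum_i\int_0^1\nabla^2G_i(\bar x+se_i)e_i\,ds$. Therefore \eqref{eq.x} and \eqref{eq.basic} yield
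\begin{align}
N\dot X&=-k\mu NX+kX^\gamma\big(\psi+O(\theta|e|)\big),\label{eq.X}\\
\frac12\frac d{dt}|e|^2+D&\le\frac{kX^{1+\gamma}}{1+\gamma}\big(\psi+C\theta|e|\big),\label{eq.e}\\
\dot\psi&\ge\frac{kX^{1+\gamma}}{1+\gamma}\big(|v|^2-C\theta\big)-\|v\|_\E\sqrt{|\alpha|D}-C\big(|\beta|+M|e|\big).\label{eq.psi}
\end{align}
In \eqref{eq.e} we dropped the nonpositive contributions of $\beta$ and of the quadratic part of the costs. In \eqref{eq.psi} we used the Cauchy--Schwarz inequality twice:
\[
\Big(\sum_\E\alpha_{ij}(v_i-v_j)^\top x_{ij}\Big)^2\le D\sum_\E\alpha_{ij}|v_i-v_j|^2\le D\,|\alpha|\,\|v\|_\E^2 .
\]
In case (a), the transverse part of the average satisfies
\begin{equation}\label{eq.perp}
\frac d{dt}|\bar x^\perp|^2\le-2kM|\bar x^\perp|^2+CX^{1/2}|e||\bar x^\perp|\le\frac{C}{M}X|e|^2 .
\end{equation}
In case (b), $|\bar x^\perp|$ is nonincreasing.

{\em (3) Stages.} Let $R_n=(1+\sigma)^{n/2}X(0)$ and $\tau_n=TR_n^{1-2\gamma}$. We construct times $0=t_0<t_1<\cdots$ such that
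\begin{equation}\label{eq.ind}
X(t_n)=R_n,\qquad|\alpha(t_n)|\le BR_n,
\end{equation}
such that $t_{n+1}-t_n\le\tau_n$, and such that on $[t_n,t_{n+1}]$
\begin{equation}\label{eq.boot}
R_n/2\le X\le R_{n+1},\qquad|\alpha|\le2BR_n,\qquad\max_i|x_i-X\bu|\le\theta X .
\end{equation}
For large $R_*$, both \eqref{eq.ind} and \eqref{eq.boot} hold at $t_0$, and $|\beta(0)|\le R_0$.

Suppose $t_n$ has been constructed, and write $R=R_n$, $\tau=\tau_n$. Let $t'$ be the largest time in $[t_n,t_n+\tau]$ such that \eqref{eq.boot} holds on $[t_n,t']$. The solution extends beyond $t'$, because it is bounded up to that time.

We first collect bounds on $[0,t']$. By \eqref{eq.poincare} and \eqref{eq.gains}, $\int_0^{t'}|e|^2dt\le CR$. Also $\beta_{ij}(t)\le\beta_{ij}(0)+\sqrt{mt\,\alpha_{ij}(t)}$ and $t'\le(n+1)\sigma/(k\mu)\le CR$, so $|\beta|\le CR$.

By \eqref{eq.e}, $\frac12\frac d{dt}|e|^2\le F|e|-D$ with $F=CR^{1+\gamma}\ge1$. Put $A=\sqrt F/\lambda_2$. While $|e|\ge\sqrt F$, we have $F|e|\le A\sum_\E|x_{ij}|^2$, and so
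\[
|e|^2+\sum_\E\max\{A-\alpha_{ij},0\}^2
\]
is nonincreasing. Since $|e(0)|<1$, it follows that
\begin{equation}\label{eq.esmall}
|e|^2\le F+|\E|A^2\le CR^{1+\gamma}\quad\text{on }[0,t'].
\end{equation}
In case (a), \eqref{eq.perp} gives $|\bar x^\perp|^2\le1+CR^2/M$. In case (b), $|\bar x^\perp|\le1$. Because $\gamma<1$, for any given $\theta$ we can choose $M$ (in case (a)) and $R_*$ so that $|\bar x^\perp|+|e|<\theta R/2$. The last inequality in \eqref{eq.boot} is then strict on $[t_n,t']$.

{\em (4) The gains do not outgrow the position.} Eliminating $\psi$ between \eqref{eq.X} and \eqref{eq.e} gives
\[
(1+\gamma)\Big(\frac12\frac d{dt}|e|^2+D\Big)\le NX\dot X+k\mu NX^2+C\theta X^{1+\gamma}|e| .
\]
Let $I(t)=\int_{t_n}^tD$ for $t\in[t_n,t']$. We integrate, using $k\mu\tau\le\sigma$, the bound \eqref{eq.esmall}, and $\int_{t_n}^{t'}|e|\le\sqrt{C\tau R}\le CR^{1-\gamma}$. The result is
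\[
(1+\gamma)I(t)\le\frac N2\big(X(t)^2-R^2\big)+N\sigma(1+\sigma)R^2+C\big(\theta+R^{\gamma-1}\big)R^2 .
\]
For small $\theta$ and large $R_*$, the last term is at most $N\sigma^2R^2/2$. Now $X^2\le(1+\sigma)R^2$, $1+\gamma\ge3/2$ and $I\ge0$. Hence, on $[t_n,t']$,
\begin{equation}\label{eq.stage}
I\le N\sigma(1+\sigma)R^2,\qquad X^2\ge(1-3\sigma)R^2,\qquad|\alpha|^2\le B^2R^2+2I\le B^2R_{n+1}^2 .
\end{equation}
Thus every inequality in \eqref{eq.boot} is strict at $t'$, except possibly $X\le R_{n+1}$.

{\em (5) The stage ends in time.} Suppose that $t'=t_n+\tau$. Integrate \eqref{eq.psi} over the stage. Use \eqref{eq.esmall}, \eqref{eq.stage}, the inequality $\int\sqrt D\le\sqrt{\tau I(t')}$, and the identity $BR_{n+1}=\sqrt{2N}(1+\sigma)R$. After division by $R^{2-\gamma}$, we obtain
\[
\frac{k(1-3\sigma)(|v|^2-C\theta)}{1+\gamma}\,T\le(1+\sigma)\|v\|_\E\big(N\sqrt{2N}\,\sigma T\big)^{1/2}+CR^{3(\gamma-1)/2}+C(1+M)R^{-\gamma}.
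\]
For small $\theta$ and large $R_*$, this contradicts \eqref{eq.choice}. So $t'<t_n+\tau$, and maximality of $t'$ forces $X(t')=R_{n+1}$. Set $t_{n+1}=t'$. By \eqref{eq.stage}, condition \eqref{eq.ind} holds for $n+1$.

None of the choices of $\theta$, $M$ and $R_*$ depends on $n$, so the induction continues and $X(t_n)\to\infty$. In case (b), $\sum_n\tau_n$ is a convergent geometric series, so the escape time is finite.
\end{proof}

\subsection{Proof of Theorem \ref{t.conv}}\label{app.conv}
In this proof, $X=|\bar x|$, $Z=\sqrt NX$ and $\nu=k\mu-h/h_0$. Choose $\nu_1>0$ with $k^2\delta^2<\chi\nu_1$. Then choose $\epsilon>0$ so small that
\begin{equation}\label{eq.K}
K:=\frac{16k^2(\delta+2\epsilon)^2}{9\nu_1}+4k\epsilon<\frac{16}9\chi=4\sqrt{2N}\,\lambda_* .
\end{equation}
Put $c_0=2\max\{0,\nu_1+2\epsilon-\nu\}$. Under \eqref{eq.cond}, we take $\nu_1<\nu$ and $\epsilon$ small enough that $c_0=0$.

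We suppress the argument $t$ of the costs. Let $w_i=-W_i\nabla_tf_i(x_i)$. By Assumption \ref{a.regular}, \eqref{eq.delta} and \eqref{eq.dza},
\[
|w|\le(h/h_0+\epsilon)(Z+|e|)+C,\qquad\Delta(y)\le(\delta+\epsilon)|y|^{1/2}+C .
\]
Since $\sum_ie_i=0$, for every $y\in\R^m$ we have
\begin{equation}\label{eq.cs}
\Big|\sum_ie_i^\top\rho_i(y)\bar x\Big|=\Big|\sum_ie_i^\top\big(\rho_i(y)-\bar\rho(y)\big)\bar x\Big|\le\Delta(y)Z|e| .
\end{equation}

{\em (1) The average state.} By Assumption \ref{a.regular}(3),
\[
\big|\nabla f_i(x_i)-\nabla f_i(\bar x)-\rho_i(\bar x)e_i\big|\le\big(C+\epsilon X^{1/2}+\epsilon|e_i|\big)|e_i| .
\]
Assumption \ref{a.convex} gives $\sum_i\bar x^\top\nabla f_i(\bar x)\ge\mu Z^2-CZ$. Combining these with \eqref{eq.basic}, and with \eqref{eq.cs} at $y=\bar x$, we get
\begin{equation}\label{eq.Z}
\frac12\frac d{dt}Z^2\le-(\nu-\epsilon)Z^2+k(\delta+2\epsilon)X^{1/2}Z|e|+k\epsilon X|e|^2+CZ(1+|e|).
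\end{equation}

{\em (2) The disagreement.} Write $\nabla f_i(\bar x)=\nabla f_i(0)+\int_0^1\rho_i(s\bar x)\bar x\,ds$. Apply \eqref{eq.cs} at $y=s\bar x$, and use $\int_0^1s^{1/2}ds=2/3$. This gives
\[
\Big|\sum_ie_i^\top\nabla f_i(\bar x)\Big|\le\frac23(\delta+\epsilon)X^{1/2}Z|e|+C(1+Z)|e| .
\]
Moreover, $\rho_i(y)\succeq\rho_i(y)-\bar\rho(y)\succeq-\sqrt N\Delta(y)I$. Integrating along the segment from $\bar x$ to $x_i$ bounds $e_i^\top(\nabla f_i(x_i)-\nabla f_i(\bar x))$ from below. Hence
\begin{equation}\label{eq.ephi}
e^\top\phi\le\frac23k(\delta+\epsilon)X^{1/2}Z|e|+C(1+Z)|e|+C\big(1+X^{1/2}+|e|^{1/2}\big)|e|^2 .
\end{equation}
We treat $\beta$ as in \cite{JWW}, through the inequality $x_{ij}^\top S(x_{ij})\ge|x_{ij}|_1-m\epsilon_1\eta_t=\dot\beta_{ij}$. For a constant $\bar\beta>0$, let
\[
U=|e|^2+|\alpha|^2+\sum_\E(\beta_{ij}-\bar\beta)^2+\frac{2|\E|m\epsilon_1\bar\beta}{\epsilon_2}\,\eta_t .
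\]
By \eqref{eq.basic} and $\sum_\E|x_{ij}|_1\ge\sqrt{\lambda_2}|e|$,
\begin{equation}\label{eq.U}
\dot U\le2e^\top\phi-2\bar\beta\sqrt{\lambda_2}\,|e| .
\end{equation}

{\em (3) The composite function.} For a constant $Z_0\ge1$, define the locally absolutely continuous function
\[
V=2\max\{Z,Z_0\}^2+U\ge2 .
\]
Note that $1+X^{1/2}+|e|^{1/2}\le3V^{1/4}$. Where $Z>Z_0$, inequalities \eqref{eq.Z}--\eqref{eq.U} give
\begin{align*}
\dot V\le{}&-4(\nu-\epsilon)Z^2+\frac{16}3k(\delta+2\epsilon)X^{1/2}Z|e|+4k\epsilon X|e|^2\\
&+C_1Z(1+|e|)+C_1V^{1/4}|e|^2+\big(C_1-2\bar\beta\sqrt{\lambda_2}\big)|e|,
\end{align*}
where $C_1$ does not depend on $Z_0$ or $\bar\beta$. Fix $Z_0=\max\{1,C_1/\epsilon\}$, so that $C_1Z(1+|e|)\le4\epsilon Z^2+C|e|^2$ in this region. By Young's inequality,
\[
\frac{16}3k(\delta+2\epsilon)X^{1/2}Z|e|\le4\nu_1Z^2+\frac{16k^2(\delta+2\epsilon)^2}{9\nu_1}X|e|^2 .
\]
On the set where $Z\le Z_0$, we have $\dot V=\dot U$ almost everywhere, and \eqref{eq.ephi} gives $e^\top\phi\le C|e|+CV^{1/4}|e|^2$. Choose $\bar\beta$ large enough to cancel the terms linear in $|e|$ in both regions. Then, almost everywhere,
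\begin{equation}\label{eq.V}
\dot V\le c_0V+\big(KX+CV^{1/4}\big)|e|^2 .
\end{equation}

{\em (4) Comparison with the gains.} Let $b=\sum_\E a^*_{ij}\alpha_{ij}$. Then $0\le b\le|\alpha|$, and \eqref{eq.poincare} gives $\dot b\ge\lambda_*|e|^2$. Furthermore,
\[
V\ge2NX^2+b^2\ge2\sqrt{2N}\,Xb .
\]
Put $\vartheta=K/(4\sqrt{2N}\lambda_*)$, which is less than one by \eqref{eq.K}. Divide \eqref{eq.V} by $V$. For $b\le1$, use $X\le V$ and $V^{1/4}\le V$. For $b>1$, use the last display and $V^{-3/4}\le b^{-3/2}$. We find
\[
\frac d{dt}\log V\le c_0+\begin{cases}C\,\dot b,&b\le1,\\ \big(2\vartheta b^{-1}+Cb^{-3/2}\big)\dot b,&b>1.\end{cases}
\]
Since $b$ is nondecreasing and $b^{-3/2}$ is integrable on $[1,\infty)$, integration yields
\[
V(t)\le CV(0)\exp(c_0t)\max\{1,b(t)\}^{2\vartheta}\le CV(0)\exp(c_0t)\,V(t)^\vartheta .
\]
Thus $V(t)^{1-\vartheta}\le CV(0)\exp(c_0t)$. This proves (i). Under \eqref{eq.cond} we have $c_0=0$, so $x,\alpha,\beta$ are bounded.

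{\em (5) Tracking.} Assume \eqref{eq.cond}, Assumption \ref{a.est} and $t_{\max}=\infty$. Boundedness of $\alpha$ implies that $e$ is square integrable, and \eqref{eq.x} shows that $\dot x$ is bounded. By Barbalat's lemma \cite{Khalil02}, $e\to0$.

The signals $\rho_i(x_i(t),t)$ are now bounded and Lipschitz. Assumption \ref{a.est} and $e\to0$ give $z_i-\bar\rho(\bar x,t)\to0$. Since $\bar\rho\succeq\mu I$ and $\mu>h_0$, it follows from \eqref{eq.dza} that $W_i-\bar\rho(\bar x,t)^{-1}\to0$. Because $\rho_i$ is Lipschitz in $t$ on balls, $\nabla_tf_i$ is Lipschitz in $x$ there, uniformly in $t$. With $q=\nabla\bar f(\bar x,t)$, we therefore have
\[
\dot{\bar x}=-kq-\bar\rho^{-1}\nabla_t\bar f+o(1),\qquad
\dot q=\bar\rho\,\dot{\bar x}+\nabla_t\bar f=-k\bar\rho\,q+o(1),
\]
where all functions are evaluated at $(\bar x,t)$. As $\bar\rho\succeq\mu I$, we conclude that $q\to0$. Finally $|\bar x-r^*|\le|q|/\mu$, which together with $e\to0$ proves \eqref{eq.goal}. \qed

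\subsection{Proofs of Theorems \ref{t.div} and \ref{t.escape}}\label{app.div}
For Theorem \ref{t.div} we need functions whose gradients on the first axis point in prescribed directions, and whose Hessians are almost no larger off that axis than on it.

{\em (1) A planar profile.} In polar coordinates $(r,\varphi)$ on $\R^2$, let $\Gamma^0=\frac4{15}r^{5/2}g(\varphi)$. Here $g$ is odd and $2\pi$-periodic, satisfies $g(\pi-\varphi)=g(\varphi)$, and is given by
\[
g(\varphi)=\sin(5\varphi/2)\ \text{ on }[0,\pi/5],\qquad g(\varphi)=1\ \text{ on }[\pi/5,\pi/2].
\]
The derivative $g'$ is Lipschitz, so $\nabla\Gamma^0$ is locally Lipschitz. In the sector $|\varphi|<\pi/5$, the function $\Gamma^0$ is the imaginary part of $\frac4{15}z^{5/2}$, and its Hessian has eigenvalues $\pm r^{1/2}$. The same holds in the mirror sector. In the remaining sectors, $\Gamma^0=\pm\frac4{15}r^{5/2}$, and the eigenvalues have moduli $r^{1/2}$ and $\frac23r^{1/2}$. Hence $|\nabla^2\Gamma^0|\le r^{1/2}$ almost everywhere.

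Convolve $g$ with a smooth even probability density of small support. This replaces $\Gamma^0$ by an average of rotated copies, so the Hessian bound is preserved. Near $\varphi=0$, it multiplies $g$ by a constant $\kappa\in(0,1)$, which tends to one as the support shrinks. Divide the resulting function by $\kappa$, and multiply it by a smooth cutoff that vanishes near the origin and equals one for $r\ge1/2$. We obtain a smooth function $\Gamma$ on $\R^2$, homogeneous of degree $5/2$ for $r\ge1/2$, with
\[
\nabla\Gamma(1,0)=(0,2/3)^\top,\qquad|\nabla^2\Gamma|\le r^{1/2}/\kappa+C .
\]
Its third derivatives are $O((1+r)^{-1/2})$, so $\nabla^2\Gamma$ is globally H\"older continuous with exponent $1/2$.

{\em (2) Proof of Theorem \ref{t.div}.} Choose $v_1,\dots,v_N\in\R^m$ with zero sum and $\Lambda(v)=\lambda^{(m)}$. Scale them so that
\[
\frac94\sqrt{2N}\,\lambda^{(m)}\mu<k|v|^2/N<k\delta_0^2,
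\]
and choose $\kappa\ge|v|/(\sqrt N\delta_0)$ in step (1). After a common orthogonal transformation of the $v_i$, we may assume that $\sum_iv_iv_i^\top$ is diagonal. Define
\[
\Gamma_1(x)=p_{1/2}(x_{(1)}),\qquad\Gamma_l(x)=\Gamma(x_{(1)},x_{(l)})\quad(2\le l\le m),\qquad G_i=\sum_{l=1}^mv_{i(l)}\Gamma_l .
\]
Then $\sum_iG_i=0$ and $\frac32\nabla G_i(\bu)=v_i$, and each $G_i$ is homogeneous of degree $5/2$ on $x_{(1)}\ge1$. Lemma \ref{l.escape}(a) supplies costs \eqref{eq.costs} with the required unbounded solutions.

It remains to check the assumptions on these costs. We have $\bar\rho=\diag(\mu,M,\dots,M)\succeq\mu I$. The costs are smooth and time-invariant, and their Hessians are H\"older continuous with exponent $1/2$. So Assumption \ref{a.regular} holds with $h=0$. Since $\sum_iv_iv_i^\top$ is diagonal, the cross terms cancel in
\[
\sum_i(\rho_i-\bar\rho)^2=\sum_l\Big(\sum_iv_{i(l)}^2\Big)(\nabla^2\Gamma_l)^2\preceq|v|^2\big(|x|^{1/2}/\kappa+C\big)^2I .
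\]
Therefore $\delta\le|v|/(\kappa\sqrt N)\le\delta_0$. \qed

{\em (3) Proof of Theorem \ref{t.escape}.} Here $\bar\rho=\mu I$. The function $p_\gamma''$ is $O(|s|^\gamma)$ and is H\"older continuous with exponent $\gamma<1$, so Assumptions \ref{a.convex} and \ref{a.regular} hold. Apply Lemma \ref{l.escape}(b) with $G_i(x)=c_ip_\gamma(x_{(1)})$, for which $v_i=c_i\bu$. \qed

\end{document}
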